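# The Cost of Private Fair Optimization Is the Square Root of the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private optimization of a randomized decision under objectives and constraints on $K$ possibly overlapping groups. We show that the cost of privacy is governed by the rank $r$ of the matrix of group losses on the actual dataset. With $n$ records, an $(\epsilon,\delta)$-differentially private algorithm attains error
$$\tilde O\Big(\min\Big\{\frac{\sqrt r}{\epsilon n},\ \frac1{\sqrt{\epsilon n}}\Big\}\Big)$$
for every group simultaneously. The numbers of groups and decisions enter only through logarithms. The algorithm is told neither the rank nor a factorization, and it is private on all datasets. Approximate low rank suffices, and the bound is optimal up to logarithmic factors.

The result holds for every zero-sum game, and every linear program over the simplex, with bounded low-sensitivity coefficients. Previous methods give a bound linear in $r$. When the losses lie in a known $r$-dimensional subspace, we also reduce arbitrary convex Lipschitz objectives and constraints to $\tilde O(r)$ calls to a private linear optimizer. The main tool is a cutting-plane method that tolerates noise $\sqrt r$ times larger than its target accuracy in the maximum norm.

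## 1 Introduction

Fairness constraints are enforced through statistics of protected groups, and these statistics come from records that need protection. Alabi (2019) proposed to meet both requirements by reducing fair optimization to private linear optimization, and asked what this costs. For $K$ group statistics, accuracy $\alpha$ and VC dimension $d$, that paper states a sample bound of $\tilde O(K^4d/(\epsilon\alpha^3))$ for its reduction and a lower bound of $\Omega(\sqrt K/(\epsilon\alpha))$.

The parameter $K$ only counts the statistics that the curator has written down. Overlapping groups can be very numerous and also highly redundant, in ways that depend on the private data. *Can a private algorithm pay only for the independent statistics, at the optimal rate, without being told which they are?* We prove that it can.

**Notation Setup and Example Usage.** A dataset $D$ has $n$ records, and neighboring datasets differ in one record. A function has *sensitivity* $s$ if it changes by at most $s$ between neighbors.

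Each decision $c\in\mathcal C$ has a loss vector $\ell(c,D)\in[0,1]^K$ whose coordinates have sensitivity $1/n$. One record may affect all coordinates. A *mixture* is a finitely supported distribution $x$ on $\mathcal C$, with $\ell(x,D)=\mathbb E_{c\sim x}\ell(c,D)$. Our algorithms release the whole mixture.

If $|\mathcal C|=M$ is finite, the loss vectors form the rows of the *loss matrix* $B=B(D)\in[0,1]^{M\times K}$. Its distance to rank $r$ is
$$\Delta_r(D)=\min_{\operatorname{rank}B'\le r}\ \max_{c,k}|B_{ck}-B'_{ck}|.$$

For example, let $\ell_k(c,D)$ be the fraction of records that belong to group $k$ and are misclassified by $c$. Suppose the records split into $r$ unknown subpopulations, within each of which group membership is uncorrelated with the mistakes of every $c$. Then $\Delta_r(D)=0$, however large $M$ and $K$ are.

**Definitions.** We use the problem of Alabi (2019), with mixtures as the decision set.

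**Definition 1.1 (Constrained Group-Objective Optimization, CGOO).** Let $f,g:[0,1]^K\to\mathbb R$ be convex and 1-Lipschitz in $\|\cdot\|_\infty$. Assume that some mixture has $g(\ell(x,D))\le0$, and let $\mathrm{OPT}$ be the infimum of $f(\ell(x,D))$ over such mixtures. A mixture $x$ is an *$\alpha$-solution* if $f(\ell(x,D))\le\mathrm{OPT}+\alpha$ and $g(\ell(x,D))\le\alpha$.

The basic case is the worst-group loss $f=\max_k$, which is a zero-sum game. For distributions $x$ on rows and $y$ on columns, put
$$\operatorname{gap}(x,y)=\max_k(x^\top B)_k-\min_c(By)_c .$$
The gap bounds the suboptimality of both players.

**Definition 1.2 (Private linear optimizer).** A *$(\rho',\tau)$-optimizer* takes $w\in\mathbb R^K$ and returns $c\in\mathcal C$. For each fixed $w$ it is $\rho'$-zCDP (Section 3). A call *succeeds* if $\langle w,\ell(c,D)\rangle\le\inf_{c'}\langle w,\ell(c',D)\rangle+\tau\|w\|_1$.

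### 1.1 Summary of Results

In informal statements, $\tilde O$ hides powers of $\log(MKn/\delta)$.

**Theorem 1.3 (Informal; Theorem 5.2).** *There is an $(\epsilon,\delta)$-differentially private algorithm that, on every dataset, returns with high probability a pair with*
$$\operatorname{gap}(x,y)\le\tilde O\Big(\min\Big\{\min_{r\ge1}\Big(\Delta_r(D)+\frac{\sqrt r}{\epsilon n}\Big),\ \frac1{\sqrt{\epsilon n}}\Big\}\Big).$$

We draw three further conclusions.

1. **Fairness constraints.** The same bound holds for CGOO when $f$ and $g$ are maxima of affine functions. The number of affine pieces enters logarithmically (Corollary 5.4).
2. **A black-box reduction.** Suppose the loss vectors lie in a public subspace of dimension $r$, which always holds with $r=K$. Then every CGOO problem reduces to $\tilde O(r)$ calls to a private linear optimizer with tolerance $\tau$. The error is $\tilde O(\tau+\sqrt r/(\epsilon n))$, with no further dependence on $\mathcal C$ (Theorem 5.5).
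3. **Optimality.** For every $r$, the bound for rank $r$ is tight up to logarithmic factors (Theorem 6.1).

Since $r\le\min\{M,K\}$, we obtain the optimal error for private games of every shape:
$$\tilde\Theta\Big(\min\Big\{\frac{\sqrt{\min\{M,K\}}}{\epsilon n},\ \frac1{\sqrt{\epsilon n}}\Big\}\Big).$$

To our knowledge, the best bounds from earlier methods are the first three below. Logarithms are omitted.

| Method | Error |
|---|---|
| Private multiplicative weights (Hsu et al., 2013; González et al., 2024) | $1/\sqrt{\epsilon n}$ |
| Noisy first-order methods (Bassily et al., 2024) | $\sqrt{M+K}/(\epsilon n)$ |
| Exponential mechanism over mixtures of $r+1$ decisions | $r/(\epsilon n)$ |
| This paper | $\sqrt r/(\epsilon n)$ |

At $r=\sqrt{\epsilon n}$ and $M\ge\epsilon n$, for instance, the error falls from $(\epsilon n)^{-1/2}$ to $(\epsilon n)^{-3/4}$.

Our guarantees concern empirical losses and numbers of oracle calls. We do not prove a running-time bound, and we have not optimized the large powers of logarithms.

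### 1.2 Techniques

A cutting-plane method in dimension $r$ takes about $r$ rounds and reads about $r$ numbers per round. With $n\approx\sqrt r/(\epsilon\alpha)$ records, each of these numbers can only be released with noise about $\alpha\sqrt r$. This noise averages down to $\alpha$ over a fixed, evenly spread mixture of the rounds. But the mixture is chosen after seeing the noise, so it can overfit individual groups. Moreover, when $K\gg r$, most groups are never read at all. We deal with this in three steps.

**A slowly moving certificate.** We keep a log-concave measure on weight vectors and take the mixture from the gradient of its free energy. A newly added constraint is made loose enough to admit all earlier mixtures. As a result, the unnormalized mixture moves only $\tilde O(\sqrt l)$ in any $l$ steps.

**Random thresholds.** Each group has many virtual noisy copies, each with a random threshold. A copy is read and enforced only when the group's true violation reaches its threshold. Slow movement gives the entire history of violations a short description. A union bound over descriptions then shows that only $\tilde O(r)$ copies are ever read.

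**A private basis.** To control groups that have not been read, we privately select $\tilde O(r)$ columns that approximately generate all others with small coefficients. The coefficients appear only in the analysis and are never released.

### 1.3 Applications

#### 1.3.1 Case Study: Equalized Odds for Overlapping Groups

Kearns et al. (2018) measure the unfairness of a classifier $c$ toward a group $G$ by a difference of rates, weighted by the mass of the group. For label $b$, this is the absolute value of
$$\frac1n\sum_{i:\,y_i=b}c(\mathbf x_i)\big(\mathbb 1[i\in G]-\bar G_b\big),$$
where $\bar G_b$ is the fraction of records with label $b$ that lie in $G$.

The sum is an unnormalized covariance of two bits, so inserting or deleting a record changes it by at most 1. After halving and shifting, these statistics fit our model. Corollary 5.4 then competes with the most accurate fair mixture. Its excess error and constraint violation are $\tilde O(\sqrt r/(\epsilon n))$, where $r$ is the rank of the statistics on $D$.

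#### 1.3.2 Case Study: Linear Programs

Hsu et al. (2014) introduced private linear programs with low-sensitivity coefficients. Consider a feasible program over the simplex with $K$ constraints, in which every coefficient is bounded and has sensitivity $1/n$. Corollary 5.4 solves it to error $\tilde O(\sqrt K/(\epsilon n))$, with the number of variables entering only logarithmically. Up to logarithms, this is the error of using Gaussian noise just to report the $K$ constraint values at one given point.

## 2 Related Work

**Private Fair Learning:** The reductions approach is due to Agarwal et al. (2018) and Alabi et al. (2018). Jagielski et al. (2019) and Alabi (2019) gave private versions with polynomial dependence on the number of groups. Alabi uses Euclidean Lipschitz constants. Functions that are 1-Lipschitz in that sense fit Definition 1.1 after division by $\sqrt K$, and the worst-group loss needs no rescaling. Yaghini et al. (2025) obtain stationarity guarantees under rate constraints.

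**Private Games and Linear Programs:** The closest results are those in the table above. Its third row combines the exponential mechanism with the small supports available in low-rank games (Lipton et al., 2003). For a public rank-$r$ workload of counting queries, error $\tilde O(\sqrt r/(\epsilon n))$ follows from correlated Gaussian noise (Nikolov et al., 2013). There the data affect only the right-hand side of a known linear system. Ene et al. (2025) study a different model, in which one person controls an entire constraint.

**Cutting Planes:** We build on the center-of-gravity method and on the accuracy certificates of Nemirovski et al. (2010). Our passage from certificates to equilibria adapts Cox et al. (2015), who solve low-rank games with a known factorization and no noise. Haghifam et al. (2024) use noisy cuts for the private geometric median. Marsden et al. (2025) exploit the fact that Euclidean minimization needs a cut to be accurate only in the direction of the optimum. We need a certificate that is accurate in every coordinate.

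**Other Ideas Used:** The random thresholds are in the spirit of Clarkson (1995), and measuring again upon overfitting recalls the reusable holdout (Dwork et al., 2015). Our covering argument uses Maurey's sampling method (Pisier, 1981) and the perceptron covers of Zhang (2002). Zhang et al. (2024) control a whole trajectory of group weights by a dyadic argument, which influenced ours. The basis constructions follow the determinant arguments for eluder dimension (Russo and Van Roy, 2013) and volumetric spanners (Hazan and Karnin, 2016).

## 3 Preliminaries and Notation

### 3.1 Differential Privacy

An algorithm is *$\rho$-zCDP* if, for every $q>1$, the Rényi divergence of order $q$ between its output laws on neighboring datasets is at most $q\rho$. Throughout, $\rho\in(0,1]$. We use the following facts (McSherry and Talwar, 2007; Bun and Steinke, 2016).

- Adding $\mathcal N(0,\sigma^2)$ to a number of sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP.
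- The exponential mechanism picks one of $J$ options with probability proportional to $\exp(\Lambda\cdot\text{score})$. For scores of sensitivity $s$ it is $2\Lambda^2s^2$-zCDP. It misses the best score by more than $t$ with probability at most $Je^{-\Lambda t}$.
- For $\epsilon\le1$ and $\delta\le1/2$, taking $\rho=\epsilon^2/(9\log(1/\delta))$ gives $(\epsilon,\delta)$-differential privacy.
- An adaptive composition is $\rho$-zCDP if the parameters of its steps sum to at most $\rho$ on every execution. The parameters may depend on earlier outputs (Feldman and Zrnic, 2021).

### 3.2 Log-Concavity and Covering

Marginals of log-concave functions are log-concave (Prékopa, 1973). Grünbaum's inequality states that, under a log-concave density, every halfspace containing the mean has probability at least $1/e$ (see Lovász and Vempala, 2007). We write $\mathbf e_k$ for the standard basis vectors. All covers are in the maximum norm.

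**Lemma 3.1.** *Let $\nu>0$.*

*(a) If $\|\psi_1\|_2,\dots,\|\psi_J\|_2\le W$, then $\{(\langle\psi_j,z\rangle)_j:\|z\|_2\le R\}$ has a $\nu$-cover of log-size at most $(RW/\nu)^2\log(2J+1)$.*

*(b) If $\mathcal R\subset[-R,R]^N$ has at most $N$ elements, then $\operatorname{conv}(\pm\mathcal R)$ has a $\nu$-cover of log-size at most $3(R/\nu)^2\log^2(4N)$.*

*Proof.* (a) Start from $z'=0$. While $|\langle\psi_j,z-z'\rangle|>\nu$ for some $j$, add $\pm\nu\psi_j/W^2$ to $z'$, with the sign of that inner product. Each update lowers $\|z-z'\|_2^2$ by at least $\nu^2/W^2$. So there are at most $(RW/\nu)^2$ updates, each with $2J$ choices.

(b) If $R\le\nu$, the origin is a cover. Otherwise, average $\lceil2(R/\nu)^2\log(4N)\rceil$ independent samples from a convex combination that represents the point. By Hoeffding's inequality, the average is within $\nu$ of the point with positive probability. Each sample has at most $2N$ values. ∎

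## 4 Private Accuracy Certificates via Weighting

Both algorithms of Section 5 rest on the theorem in this section.

A *responder* receives a query $w\in\mathbb R^N$, may inspect $D$, and announces a label $\chi$. Each label names a vector $a(\chi,D)\in[-1,1]^N$ whose coordinates have sensitivity $1/n$. The label is public and the vector is not.

A list $S=(s_1,\dots,s_m)$ of coordinates is a *$\sigma$-basis on $D$* if there exist

- vectors $\gamma_1,\dots,\gamma_N\in\mathbb R^m$ of Euclidean norm at most 1, and
- a set $\mathcal R\subset[-\sigma,\sigma]^N$ of at most $N$ vectors,

such that every vector $a$ the responder can name on $D$ satisfies
$$\operatorname{res}(a):=\Big(a(k)-\sum_{i\le m}\gamma_{k,i}\,a(s_i)\Big)_{k\le N}\in\operatorname{conv}(\pm\mathcal R).$$

The algorithm is given $S$, but not $\gamma$ or $\mathcal R$. Fix an integer $L\ge C_0\log(2Nmn)$, where $C_0$ is a sufficiently large absolute constant. Let $T$ be the least power of two with $T\ge mL^{10}$, and set
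$$\sigma=\frac{2T}{n\sqrt\rho},\qquad\beta=\sigma\sqrt T L^5,\qquad\kappa=\frac{20L\beta}{T},\qquad\omega=\frac\beta{T^2},\qquad\eta=L^{-4}.$$
By the choice of $C_0$, we have $NTn\le e^{L/100}$, and $L$ exceeds any absolute constant needed below.

**Theorem 4.1.** *Algorithm 1 makes at most $T$ queries $w_i$, each with $\|w_i\|_1\le40L^2$. If each response is $\rho/(2T)$-zCDP, the entire transcript is $\rho$-zCDP.*

*Suppose $S$ is a $\sigma$-basis on $D$, and let $a_i$ be the vector named in response to $w_i$. With probability at least $1-e^{-L/10}$, the output is a probability vector $\lambda$ on the queries with*
$$\Big\|\sum_i\lambda_ia_i\Big\|_\infty\le\sum_i\lambda_i\langle a_i,w_i\rangle+\frac{L^{13}\sqrt m}{n\sqrt\rho}.\tag{1}$$

### 4.1 The Algorithm

There are $T$ iterations, and we index responses by iteration. Put $a_i=0$ if iteration $i$ makes no query. Let $a^k=(a_i(k))_{i\le T}\in\mathbb R^T$.

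**Copies.** Each coordinate has $T$ *ordinary copies*, which together form a set $\mathcal O$. Each entry of $S$ has $L^8$ further *basis copies*, which form a set $\mathcal B$. Thus $|\mathcal B|\le T/L^2$.

A copy $j$ of coordinate $k(j)$ carries the vector
$$\hat a^j=a^{k(j)}+\xi^j,$$
where all entries $\xi^j_i$ are independent $\mathcal N(0,\sigma^2)$. Basis copies are *open* from the start. The algorithm reads $\hat a^j_i$ only when $j$ is open and query $i$ has been answered.

**State.** After iteration $t$, the open copies are divided into an *integrated* set $E_t$ and a *pending* set $P_t$. Each open copy has a fixed *width* $b_j\ge\beta$. The set $I_t$ contains the iterations that made queries, and each $i\in I_t$ has an offset $h_i$.

Give copy $j$ the log-concave weight $\pi_j(u)=\omega/\big(4\cosh((b_j+\omega)u)\big)$. It satisfies
$$\pi_j(u)\ge\tfrac\omega4e^{-(b_j+\omega)|u|},\qquad\int_{\mathbb R}\pi_j(u)e^{b_j|u|}\,du\le1.\tag{2}$$

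Let $\varphi$ be the standard Gaussian density on $\mathbb R^T$. For $v\in\mathbb R^T$, define
$$\Omega_t(v)=\Big\{(u,y)\in\mathbb R^{E_t}\times\mathbb R^T:\ y_i+\sum_{j\in E_t}u_j\hat a^j_i\ge h_i+v_i\ \text{ for all }i\in I_t\Big\},$$
$$H_t(v)=-\log\int_{\Omega_t(v)}\varphi(y)\prod_{j\in E_t}\pi_j(u_j)\,du\,dy,$$
$$F_t(v)=\min_{u\in\mathbb R^{P_t}}\Big\{H_t\Big(v-\sum_{j\in P_t}u_j\hat a^j\Big)+\sum_{j\in P_t}b_j|u_j|\Big\}.$$
By (2), $H_t\ge0$, so the minimum is attained. Let $p_t=\nabla F_t(0)$. Let $\mu_t$ be the probability measure on $\Omega_t(0)$ with density proportional to the integrand. All these objects depend only on numbers already read.

> **Algorithm 1.** Draw independent rate-one exponential variables $G_j$, $j\in\mathcal O$. Start with $E_0=\mathcal B$, all of width $\beta$, and $P_0=I_0=\emptyset$.
>
> For $t=1,\dots,T$:
>
> 1. Give each unopened copy $j$ the score $|\langle p_{t-1},a^{k(j)}\rangle|/\beta+G_j$. Give a dummy option the score $L$. Select an option with probability proportional to $\exp(L\cdot\text{score})$.
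> 2. **Open.** If a copy $j$ was selected, open it and make it pending, with width $b_j=\max\{\beta,\ \max_{s<t}|\langle p_s,\hat a^j\rangle|\}$.
> 3. **Integrate.** Otherwise, if some copy is pending, move one to the integrated set.
> 4. **Cut.** Otherwise, let $\bar u=\mathbb E_{\mu_{t-1}}u$ and query $w_t=\kappa\sum_j\bar u_j\mathbf e_{k(j)}$. Release $o_t=\langle a_t,w_t\rangle/\kappa+\mathcal N(0,1)$. Add $t$ to $I$, with $h_t=\min\{o_t,\ \sum_j\bar u_j\hat a^j_t\}$.
> 5. Abort if $F_t(0)>2TL$.
>
> Return $\lambda=p_T/\|p_T\|_1$. After an abort, or if $p_T=0$, the output is arbitrary.

Initially $p_0=0$ and $F_0(0)\le|\mathcal B|\log(4T^2)\le T$. We call a cut *central* if $h_t=\sum_j\bar u_j\hat a^j_t$.

### 4.2 The Certificate Moves Slowly

**Lemma 4.2.** *The following hold on every execution.*

*(a) $F_t$ is convex, nonnegative and differentiable at $0$. The vector $p_t$ is nonnegative and supported on $I_t$. If $z=v+\sum_{j\in\mathcal B}d_j\hat a^j$, then*
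$$F_t(z)\le F_t(0)+\langle p_t,z\rangle+\tfrac12\|v\|_2^2+2\beta^2\|d\|_2^2.\tag{3}$$
*In particular, $\|p_t\|_2^2\le2F_t(0)$.*

*(b) $|\langle p_t,\hat a^j\rangle|$ is at most $b_j$ for $j\in P_t$, and at most $b_j+\omega$ for $j\in E_t$.*

*(c) For $s\le t$ and all $v$, $F_t(v)\ge F_s(0)+\langle p_s,v\rangle$. Hence $F_t(0)$ is nondecreasing in $t$, and an Open step changes neither $F(0)$ nor $p$.*

*Proof.* (a) The function $H_t$ is smooth and coordinatewise nondecreasing. It depends only on the coordinates in $I_t$, and it is convex by Prékopa's theorem. The last three properties pass to $F_t$.

For any $v_0$, the set $\Omega_t(v_0+z)$ is the translate of $\Omega_t(v_0)$ by $(d,v)$. The negative logarithm of the integrand has a diagonal Hessian. Its entries are 1 in the $y$ coordinates and at most $(\beta+\omega)^2\le4\beta^2$ in the basis coordinates. Changing variables and applying Jensen's inequality gives
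$$H_t(v_0+z)\le H_t(v_0)+(\text{a linear function of }(v,d))+\tfrac12\|v\|_2^2+2\beta^2\|d\|_2^2.\tag{4}$$
Since $H_t$ is differentiable, the linear function is $\langle\nabla H_t(v_0),z\rangle$.

Take $v_0=-\sum_{j\in P_t}u^*_j\hat a^j$, where $u^*$ attains $F_t(0)$. Using the same $u^*$ to bound $F_t(z)$ gives (3) with $\nabla H_t(v_0)$ in place of $p_t$. A convex function with such an upper bound is differentiable at $0$, and $p_t=\nabla H_t(v_0)$. Finally, $0\le F_t(-p_t)\le F_t(0)-\|p_t\|_2^2/2$.

(b) Shifting $u_j$ shows that $F_t$ is Lipschitz along $\hat a^j$. The constant is $b_j$ for a pending copy. For an integrated copy it is $b_j+\omega$, the Lipschitz constant of $\log\pi_j$.

(c) Put $U(v)=F_s(0)+\langle p_s,v\rangle$. Every copy outside $E_s$ that is ever opened satisfies
$$|\langle p_s,\hat a^j\rangle|\le b_j.\tag{5}$$
This is (b) if $j\in P_s$, and it is the definition of $b_j$ if $j$ is opened later.

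We show by induction that $H_t\ge U$ for $t\ge s$. First, $H_s\ge F_s\ge U$. An Open step leaves $H$ unchanged, and a Cut step can only increase it. When $j$ is integrated, (2) and (5) give
$$e^{-H_t(v)}=\int\pi_j(u)e^{-H_{t-1}(v-u\hat a^j)}du\le e^{-U(v)}\int\pi_j(u)e^{u\langle p_s,\hat a^j\rangle}du\le e^{-U(v)}.$$
Applying (5) to the pending copies now gives $F_t\ge U$.

For an Open step, take $s=t-1$. Then $U\le F_t\le F_{t-1}$, so the values and gradients at $0$ agree. ∎

Define
$$\zeta_t=\Big(p_t,\ \big(\langle p_t,\hat a^j\rangle/(2\beta)\big)_{j\in\mathcal B}\Big),\qquad x_0=\frac1{8Tn\beta}.$$

**Lemma 4.3.** *Suppose $|\xi^j_i|\le\sigma\sqrt L$ for all $i,j$. Then $\|\hat a^j\|_2\le n\beta$, all widths are at most $2Tn\beta$, and the algorithm does not abort. Moreover,*
$$\|\zeta_t-\zeta_s\|_2^2\le2L(t-s)\qquad\text{for all }s\le t.\tag{6}$$

*Proof.* We have $\|\hat a^j\|_2\le\sqrt T(1+\sigma\sqrt L)\le n\beta$. Before an abort, $\|p_s\|_2\le2\sqrt{TL}$, which bounds the widths.

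We claim that each iteration raises $F(0)$ by at most $L$, which rules out an abort. An Open step does not raise it. A Cut step retains a halfspace containing the mean of $\mu_{t-1}$, because $y_t$ has mean zero. So it raises $F(0)$ by at most 1.

Now suppose $j$ is integrated. Let $u^*$ attain $F_{t-1}(0)$, and put $v_0=-\sum_{j'\in P_{t-1}}u^*_{j'}\hat a^{j'}$. For $|x|\le x_0$, inequalities (2) and (4) and Lemma 4.2(b) give
$$\pi_j(u_j^*+x)\,e^{-H_{t-1}(v_0-x\hat a^j)}\ge\tfrac\omega4\exp\big(-(b_j+\omega)|u_j^*|-H_{t-1}(v_0)-1\big).$$
Here we used $(2b_j+\omega)x_0+x_0^2\|\hat a^j\|_2^2/2\le1$. Integrate over $|x|\le x_0$ and keep the other pending coordinates at $u^*$. This yields
$$F_t(0)\le F_{t-1}(0)+\omega|u_j^*|+1+\log(16T^3n).$$
Since $\beta|u_j^*|\le F_{t-1}(0)\le2TL$, we have $\omega|u^*_j|\le1$. The claim follows.

Combining (3) with Lemma 4.2(c), for all $v,d$ and $z=v+\sum_{j\in\mathcal B}d_j\hat a^j$,
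$$\langle p_s-p_t,z\rangle-\tfrac12\|v\|_2^2-2\beta^2\|d\|_2^2\le F_t(0)-F_s(0)\le L(t-s).$$
The maximum of the left side is $\frac12\|\zeta_t-\zeta_s\|_2^2$. ∎

### 4.3 Few Copies Are Opened

Assume that $S$ is a $\sigma$-basis, and fix $\gamma$ and $\mathcal R$ before the run. Spread each coefficient equally over the $L^8$ corresponding basis copies. We may then regard $\gamma_k$ as a vector in $\mathbb R^{\mathcal B}$ with $\|\gamma_k\|_2\le\eta$. For $j\in\mathcal O$, put
$$\tilde\xi^j=\xi^j-\sum_{j'\in\mathcal B}\gamma_{k(j),j'}\,\xi^{j'}.$$
Its entries are centered Gaussians of variance at most $2\sigma^2$.

Consider the following events.

- **(E1)** All entries of all $\xi^j$ and $\tilde\xi^j$ are at most $\sigma\sqrt L$ in absolute value.
- **(E2)** Every $G_j$ is at most $L$, the noise in every $o_t$ is at most $L$, and every selected score is within 1 of the best score.
- **(E3)** If $j$ is unopened after iteration $t$, then $|\langle p_t,\xi^j\rangle|\le\sigma\sqrt L\,\|p_t\|_2$.
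- **(E4)** The number of central cuts is at least half the number of cuts, minus $T/10$.

Together they fail with probability at most $e^{-L/9}$. For (E1) and (E2), use standard tail bounds and a union bound. For (E3), the algorithm has not used $\xi^j$, so its law given the transcript is still Gaussian. For (E4), the difference $o_t-\sum_j\bar u_j\hat a^j_t$ is a centered Gaussian given the past and the response. Each cut is thus central with conditional probability $1/2$, and Azuma's inequality applies.

For $j\in\mathcal O$, let $Y_j=\max_{t\le T}|\langle p_t,\hat a^j\rangle|/\beta$.

**Lemma 4.4.** *Assume (E1).*

*(a) $|\langle p_t-p_{t-1},a^k\rangle|\le\beta$ for all $t$ and $k$.*

*(b) There is a set $\mathcal F\subset\mathbb R^{\mathcal O}$, determined by $\xi,\gamma,\mathcal R$ alone, such that $\log|\mathcal F|\le44T/L^3$ and $\|Y-Y'\|_\infty\le1$ for some $Y'\in\mathcal F$.*

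*Proof.* Let $q=p_t-p_s$ and $l=t-s$. Put $\psi_j=(\tilde\xi^j/\beta,\ 2\gamma_{k(j)})$, so that $\|\psi_j\|_2^2\le5\eta^2$. The definition of the residual gives
$$\frac{\langle q,\hat a^j\rangle}\beta=\langle\psi_j,\zeta_t-\zeta_s\rangle+\frac1\beta\sum_iq_i\operatorname{res}(a_i)_{k(j)}.\tag{7}$$
By (6), $\|q\|_1\le\sqrt{2TLl}$. Hence $\beta^{-1}\sum_iq_i\operatorname{res}(a_i)$ lies in $(\eta\sqrt l/\sigma)\operatorname{conv}(\pm\mathcal R)$.

For $l=1$, (7) is at most $\eta(\sqrt{10L}+1)$ in absolute value. Also $|\langle q,\xi^j\rangle|/\beta\le\eta\sqrt{2L}$. The sum is below 1, which proves (a).

For (b), apply the two parts of Lemma 3.1 to the two terms of (7), with $\nu=1/(2L)$. The possible vectors (7), for an interval of length $l$, have a $1/L$-cover of log-size at most
$$\frac{10\eta^2L^2l+\eta^2L^2l}{\nu^2}=\frac{44\,l}{L^4}.$$
This cover depends only on $l,\xi,\gamma,\mathcal R$.

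Choose one cover element for every dyadic subinterval of $(0,T]$. There are at most $L$ scales, and the lengths at each scale sum to $T$. So there are at most $\exp(44T/L^3)$ choices. Every prefix $(0,t]$ is a disjoint union of at most $L$ dyadic intervals, and $p_0=0$. One choice therefore determines all the numbers $\langle p_t,\hat a^j\rangle/\beta$ to within 1. Let $\mathcal F$ consist of the vectors of maximal absolute values produced by all the choices. ∎

**Lemma 4.5.** *Outside an event of probability $e^{-L}$, events (E1)–(E3) imply that at most $T/(100L)$ ordinary copies are opened, and that $|\langle p_T,a^k\rangle|\le2L\beta$ for all $k$.*

*Proof.* We first show that, whenever $j$ is unopened after iteration $t$,
$$|\langle p_t,a^{k(j)}\rangle|/\beta+G_j\le L+2.\tag{8}$$
This holds at $t=0$, and an Open step does not move $p$. Before any other step the dummy was selected, so all scores were at most $L+1$. By Lemma 4.4(a), the step raises them by at most 1.

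By (E3) and $\|p_t\|_2\le2\sqrt{TL}$, an unopened copy also has $|\langle p_t,\xi^j\rangle|\le\beta$. A copy that is opened therefore receives width at most $(L+3-G_j)\beta$, and Lemma 4.2(b) controls it from then on. Its score when it was selected was at least $L-1$. Consequently,
$$Y_j+G_j\le L+4\ \text{ for every }j\in\mathcal O,\qquad Y_j+G_j\ge L-2\ \text{ for every opened }j\in\mathcal O.\tag{9}$$

Condition on a table $\xi$ satisfying (E1). This fixes $\mathcal F$ and leaves the $G_j$ independent exponentials. Fix $Y'\in\mathcal F$, and let $J=\{j:Y'_j+G_j\ge L-3\}$. Given $J$, each $j\in J$ independently has $Y'_j+G_j>L+5$ with probability at least $e^{-8}$, by memorylessness. Thus
$$\Pr\Big[|J|>\tfrac T{100L}\ \text{ and }\ Y'_j+G_j\le L+5\text{ for all }j\Big]\le\exp\Big(-\frac{e^{-8}T}{100L}\Big).$$

If more than $T/(100L)$ copies are opened, then (9) and Lemma 4.4(b) make this event occur for some $Y'\in\mathcal F$. The probability of that is at most
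$$\exp\Big(\frac{44T}{L^3}-\frac{e^{-8}T}{100L}\Big)\le e^{-L}.$$
Otherwise every coordinate still has an unopened copy at the end, and (8) gives the last assertion. ∎

### 4.4 Proof of Theorem 4.1

**Size of the queries.** No copy is pending at a Cut step. So (2) gives $\mathbb E_{\mu_{t-1}}e^{\beta\|u\|_1}\le e^{F_{t-1}(0)}$. Jensen's inequality and the abort rule yield $\|\bar u\|_1\le2TL/\beta$. Hence $\|w_t\|_1\le40L^2$ on every execution.

**Privacy.** The data are accessed in four ways.

- At most $2T^2$ entries are read, each at cost $1/(2n^2\sigma^2)=\rho/(8T^2)$.
- Since $\|p_{t-1}\|_1\le2T\sqrt L$, the scores have sensitivity at most $L^{-9/2}\sqrt{\rho/T}$. Each of the $T$ selections costs at most $\rho/(8T)$.
- The mean of $o_t$ has sensitivity at most $\|\bar u\|_1/n\le L^{-4}\sqrt{\rho/T}$. Each release costs at most $\rho/(8T)$.
- The responses cost at most $\rho/2$ in total.

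The sum is at most $\rho$ on every execution, whether or not $S$ is a basis.

**Accuracy.** Assume (E1)–(E4) and the conclusions of Lemma 4.5. They hold together with probability at least $1-e^{-L/10}$.

Each opened copy accounts for at most two iterations. So there are at least $0.98T$ cuts, and at least $0.39T$ of them are central. By Grünbaum's inequality, a central cut raises $F(0)$ by at least $-\log(1-1/e)>0.45$. Hence $F_T(0)\ge T/6$.

Let $v^*_i=-h_i-L$ for $i\in I_T$, and $v^*_i=0$ otherwise. The set $\Omega_T(v^*)$ contains every $(u,y)$ with $\|u\|_\infty\le x_0$ and $\min_iy_i\ge1-L$. By (2), each $\pi_j$ gives mass at least $e^{-L}$ to $[-x_0,x_0]$. Therefore
$$F_T(v^*)\le H_T(v^*)\le1+L|E_T|\le T/50.$$
Convexity now gives
$$\sum_{i\in I_T}p_T(i)(h_i+L)\ge F_T(0)-F_T(v^*)\ge T/10.$$
In particular $p_T\ne0$. Since $h_i\le o_i\le\langle a_i,w_i\rangle/\kappa+L$, we obtain
$$\sum_ip_T(i)\langle a_i,w_i\rangle+2\kappa L\|p_T\|_1\ \ge\ \frac{\kappa T}{10}=2L\beta\ \ge\ \Big\|\sum_ip_T(i)a_i\Big\|_\infty,$$
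where the last step is Lemma 4.5. Divide by $\|p_T\|_1$. Finally,
$$2\kappa L=\frac{80L^7\sqrt T}{n\sqrt\rho}\le\frac{L^{13}\sqrt m}{n\sqrt\rho}.\qquad∎$$

## 5 Algorithms for Private Constrained Group-Objective Optimization

In this section, $\theta\in(0,1/2]$ is the failure probability, $C_1$ is a sufficiently large absolute constant, and $\rho_0=\rho/L$.

### 5.1 Loss Matrices of Unknown Rank

Let $N=MK$ and $L=\lceil C_1\log(MKn/\theta)\rceil$. We use von Neumann's symmetrization of the game:
$$A_{(c,k),(c',k')}=\tfrac12\,(B_{c'k}-B_{ck'}).$$
This $N\times N$ matrix is skew-symmetric. Its entries lie in $[-1,1]$ and have sensitivity $1/n$. It is entrywise within $\Delta_r(D)$ of a matrix of rank at most $2r$. If a distribution $z$ on pairs has marginals $x$ and $y$, then
$$\operatorname{gap}(x,y)=2\max_{l\le N}(Az)_l.\tag{10}$$

Fix $m\le2n$, and put $\sigma_0=2Lm/(n\sqrt{\rho_0})$. Write $A_k$ for column $k\in[N]$, and $A_S$ for the columns in a list $S$. Define
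$$\phi_k(S)=\min_\gamma\big\{\|A_k-A_S\gamma\|_\infty+\sigma_0\|\gamma\|_2\big\}.$$

> **Algorithm 2.** Start with an empty list $S$. Repeat $m$ times: append an index $k$, chosen with probability proportional to $(\sigma_0+\phi_k(S))^L$.

**Lemma 5.1.** *Algorithm 2 is $\rho_0/2$-zCDP. Suppose that either*

*(i) $\sigma_0\ge1$, or*

*(ii) $m\ge rL$ and $\sqrt m\,\Delta_r(D)\le\sigma_0$ for some $r\ge1$.*

*Then, with probability at least $1-e^{-L/10}$, the final list satisfies $\max_k\phi_k(S)\le9\sigma_0$.*

*Proof.* A minimizer $\gamma$ has $\|\gamma\|_1\le\sqrt m\,\phi_k/\sigma_0$. Using it on a neighboring dataset raises the objective by at most
$$\frac{1+\|\gamma\|_1}n\le\frac{\sqrt m\,(\sigma_0+\phi_k)}{n\sigma_0}.$$
So $\log(\sigma_0+\phi_k)$ has sensitivity $\sqrt m/(n\sigma_0)$, and each selection costs $\rho_0/(2m)$.

In case (i), take $\gamma=0$. Consider case (ii). Except with probability $mN2^{-L}$, every selected value of $\sigma_0+\phi_k$ is at least half the largest one. Assume this, and suppose the conclusion fails. Each $\phi_k$ is nonincreasing as $S$ grows, so every selected column had $\phi_k\ge4\sigma_0$ when it was selected.

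Let $A'$ be the approximation to $A$ of rank at most $2r$. For a selected column $k$, the list $S$ at that time, and any $\gamma$,
$$4\sigma_0\le\|A'_k-A'_S\gamma\|_2+\sigma_0+2\sigma_0\|\gamma\|_2.$$
By Cauchy–Schwarz, $\|A'_k-A'_S\gamma\|_2^2+\sigma_0^2\|\gamma\|_2^2\ge9\sigma_0^2/5$.

By the Schur complement formula, appending $k$ multiplies $\det(I+\sigma_0^{-2}A_S'^{\top}A'_S)$ by
$$1+\sigma_0^{-2}\min_\gamma\big\{\|A'_k-A'_S\gamma\|_2^2+\sigma_0^2\|\gamma\|_2^2\big\}\ge\tfrac{14}5>e.$$
The final determinant therefore exceeds $e^{rL}$.

On the other hand, $\Delta_r\le1$, so the entries of $A'$ are at most 2 in absolute value. Thus $\sigma_0^{-2}A_S'^\top A'_S$ has at most $2r$ nonzero eigenvalues, each at most $4mN/\sigma_0^2\le Nn^2$. The determinant is at most $(1+Nn^2)^{2r}<e^{rL}$, a contradiction. ∎

**Theorem 5.2.** *There is a $\rho$-zCDP algorithm that, on every dataset $D$, returns with probability at least $1-\theta$ a pair with*
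$$\operatorname{gap}(x,y)\le O(L^{16})\cdot\min\Big\{\min_{r\ge1}\Big(\Delta_r(D)+\frac{\sqrt r}{n\sqrt\rho}\Big),\ \frac1{\sqrt{n\sqrt\rho}}\Big\}.\tag{11}$$

*Proof.* We first describe a run with a given $m$. Obtain $S$ from Algorithm 2. Then run Algorithm 1 with privacy parameter $\rho_0$, on the list $S$ repeated 81 times, with the following responder.

Given $w$, select an approximate maximizer $l$ of $(Aw)_l$ by the exponential mechanism at cost $\rho_0/(2T)$. Announce the label $(l,w)$, which names
$$a=A(\mathbf e_l-w)/R,\qquad R=41L^2.$$
Since $\|w\|_1\le40L^2$, this vector has the required range and sensitivity. Except with probability $TNe^{-L}$, every selection is within $\tau=80L^3\sqrt T/(n\sqrt{\rho_0})$ of the maximum.

Suppose the conclusion of Lemma 5.1 holds, and let $\gamma_k$ attain $\phi_k(S)$. Then $\|\gamma_k\|_2\le9$, and spreading $\gamma_k$ over the 81 repetitions makes its norm at most 1. Let $\mathcal R$ consist of the $N$ rows of the matrix with columns $A_k-A_S\gamma_k$. Their entries are at most $9\sigma_0\le\sigma$ in absolute value.

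By skew-symmetry, every named vector is a combination of rows of $A$ whose coefficients have $\ell_1$ norm at most 1. Its residual therefore lies in $\operatorname{conv}(\pm\mathcal R)$, and Theorem 4.1 applies.

Put $z=\sum_i\lambda_i\mathbf e_{l_i}$ and $\bar w=\sum_i\lambda_iw_i$. Skew-symmetry gives $R\langle a_i,w_i\rangle=-(Aw_i)_{l_i}$. By (1) and convexity of the maximum,
$$\|A(z-\bar w)\|_\infty\le-\max_l(A\bar w)_l+\tau+\frac{9RL^{13}\sqrt m}{n\sqrt{\rho_0}}.$$
Also $\max_l(Az)_l\le\max_l(A\bar w)_l+\|A(z-\bar w)\|_\infty$. By (10), the marginals of $z$ have gap
$$O(L^{15})\,\frac{\sqrt m}{n\sqrt{\rho_0}}.\tag{12}$$

Make one run for each power of two $m\le2n$. There are at most $L/4$ runs, each costing at most $2\rho_0$. The gap of a fixed pair has sensitivity $2/n$. Choose among the outputs by the exponential mechanism at cost $\rho/2$. This adds $O(L/(n\sqrt\rho))$ to the best gap, except with probability $Le^{-L}$. The total privacy cost is at most $\rho$, and the total failure probability is at most $\theta$.

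If $n\sqrt{\rho_0}<1$, then (11) is trivial, since gaps are at most 1. Otherwise, let $r$ attain the inner minimum in (11). Consider the least power of two $m$ that is at least
$$\min\big\{\max\{rL,\ \Delta_r(D)^2n^2\rho_0\},\ n\sqrt{\rho_0}\big\}.$$
It is at most $2n$ and satisfies (i) or (ii). Substituting it into (12) proves (11). ∎

### 5.2 From Feasibility to Constrained Optimization

Let $v_0$ be the minimum of $f$ on $[0,1]^K$, so that $\mathrm{OPT}\in[v_0,v_0+1]$. For a level $v$, define
$$\operatorname{viol}_v(x)=\max\{f(\ell(x,D))-v,\ g(\ell(x,D))\}.$$

**Lemma 5.3.** *Let $L\ge C_1\log(n/\theta)$ and $\alpha_0\ge\sqrt L/(n\sqrt{\rho_0})$. Suppose that for each $v\in[v_0,v_0+2]$, a $\rho_0$-zCDP procedure returns a mixture $x_v$. Call a run good if $v\le\mathrm{OPT}$ or $\operatorname{viol}_v(x_v)\le\alpha_0$.*

*Then there is a $\rho$-zCDP algorithm that makes at most $L/2$ runs. Outside an event of probability $\theta/2$, it returns a $4\alpha_0$-solution whenever all its runs are good.*

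*Proof.* For fixed $x_v$, the violation has sensitivity $1/n$. Release it with Gaussian noise of variance $1/(n^2\rho_0)$, and accept $v$ if the result is at most $2\alpha_0$. Except with probability $\theta/2$, all the noises are at most $\alpha_0$ in absolute value. Then every rejected level is at most $\mathrm{OPT}$, and every accepted level has violation at most $3\alpha_0$.

Run the level $v_0+2$ first. Then bisect $[v_0,v_0+2]$ down to length $1/n$, keeping an accepted level as the upper endpoint. Return the mixture of the final upper endpoint. Each run and its test cost $3\rho_0/2$ together. ∎

**Corollary 5.4.** *Suppose $f$ and $g$ are maxima of at most $Q$ affine functions whose gradients have $\ell_1$ norm at most 1. Then a $\rho$-zCDP algorithm returns an $\alpha$-solution with probability at least $1-\theta$. Here $\alpha$ is the bound (11), with $L^{16}$ replaced by $\operatorname{polylog}(MQn/\theta)$.*

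*Proof.* For a level $v$, list the affine pieces of $f-v$ and $g$. Replace every piece that is nonpositive on the whole cube by the zero function. Each piece varies by at most 1 on the cube and is nonpositive somewhere. So every listed piece $q$ takes values in $[-1,1]$.

Form the game with entries $(1+q(\ell(c,D)))/2$. It is entrywise within $\Delta_r(D)$ of rank $r+1$, and its value is at most $1/2$ when $v>\mathrm{OPT}$. In that case, a pair with gap $\alpha_0/2$ gives a mixture with violation at most $\alpha_0$. Apply Theorem 5.2 and Lemma 5.3, with a union bound over the runs. ∎

### 5.3 Linear Optimization Based Algorithm with Privacy

We now allow infinite $\mathcal C$ and arbitrary $f,g$ as in Definition 1.1. Let $L=\lceil C_1\log(Kn/\theta)\rceil$.

**Theorem 5.5.** *Suppose all vectors $\ell(c,D)$ lie in a public subspace $V$ of dimension $r\ge1$. There is a $\rho$-zCDP algorithm that makes $O(rL^{12})$ calls to a $(\rho',\tau)$-optimizer, with $\rho'=\Omega(\rho/(rL^{12}))$. It otherwise only evaluates losses of the decisions it has received. Outside an event of probability $\theta$, if all calls succeed, it returns an $\alpha$-solution with*
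$$\alpha=O\Big(L^2\tau+\frac{L^{14}\sqrt r}{n\sqrt\rho}\Big).$$

*Proof.* We first build a basis without looking at the data. Let $q_k$ be the orthogonal projection of $\mathbf e_k$ onto $V$. Start $S$ with $r$ indices whose vectors $q_k$ span the largest volume. By Cramer's rule, every $q_k$ has coordinates in $[-1,1]^r$ with respect to these vectors.

In these coordinates, put $\Sigma=\sum_{s\in S}q_sq_s^\top$. While some $k$ has $q_k^\top\Sigma^{-1}q_k>1$, append it to $S$. Each addition at least doubles $\det\Sigma$, so
$$2^{|S|-r}\le\det\Sigma\le(\operatorname{tr}\Sigma/r)^r\le|S|^r.$$
The process therefore stops with $m=|S|\le rL$. At that point every $q_k$ is a combination of the listed vectors with coefficient norm at most 1. Hence all vectors in $V$ have residual zero.

For a level $v$, let
$$\mathcal S_v=\{z\in V\cap[0,1]^K:\ f(z)\le v,\ g(z)\le0\}.$$
If this set is empty, return any decision supplied by the optimizer. Otherwise run Algorithm 1 with $N=K$ and privacy parameter $\rho_0$, and set $\rho'=\rho_0/(2T)$.

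On query $w$, the responder obtains $c$ from the optimizer and picks $z\in\mathcal S_v$ maximizing $\langle w,z\rangle$. Its label $(c,z)$ names $a=\ell(c,D)-z\in V$.

If $v>\mathrm{OPT}$, then $\mathcal S_v$ contains the loss vector of some mixture. A successful call therefore gives $\langle a,w\rangle\le\tau\|w\|_1\le40L^2\tau$. Let $x_v$ give weight $\lambda_i$ to $c_i$. By (1),
$$\Big\|\ell(x_v,D)-\sum_i\lambda_iz_i\Big\|_\infty\le\alpha_0:=40L^2\tau+\frac{L^{14}\sqrt r}{n\sqrt\rho}.$$
The point $\sum_i\lambda_iz_i$ lies in the convex set $\mathcal S_v$, so $\operatorname{viol}_v(x_v)\le\alpha_0$. Lemma 5.3 completes the proof. ∎

For finite $\mathcal C$, the exponential mechanism supplies $\tau=O((\log M+L)/(n\sqrt{\rho'}))$. Thus $\sqrt r\log(2M)/(\epsilon\alpha)$ records suffice, up to logarithmic factors in $K$, $n$, $1/\delta$ and $1/\theta$.

## 6 Lower Bounds for Private Constrained Group-Objective Optimization

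The matching bound follows from the reconstruction argument of Dinur and Nissim (2003), in the Hadamard form of Dwork and Yekhanin (2008). We include it to verify tightness in our parameters.

**Theorem 6.1.** *Let $r\ge2$, $M\ge r$, $K\ge2r$, $\epsilon\le1$, $\epsilon n\ge2$ and $\delta\le\epsilon/100$. There is an average of per-record losses in $[0,1]^K$ whose loss matrix always has rank at most $r$, with the following property. For every $(\epsilon,\delta)$-differentially private algorithm, there is a dataset on which, with probability at least $1/7$, its mixture has excess worst-group loss at least*
$$\frac1{100}\min\Big\{\frac{\sqrt r}{\epsilon n},\ \frac1{\sqrt{\epsilon n}}\Big\}.$$

*Proof.* Let $s$ be the largest power of two with $s\le\min\{r,\epsilon n\}$, and let $W$ be an $s\times s$ Hadamard matrix. Records and decisions both lie in $[s]$. The $2s$ losses of decision $c$ on record $z$ are $(2\pm(W_{ck}-W_{zk}))/4$. Duplicate rows and columns to reach size $M\times K$.

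Let $h$ be the normalized histogram of $D$. The worst-group loss of a mixture $x$ is
$$\tfrac12+\tfrac14\|W^\top(x-h)\|_\infty\ \ge\ \tfrac12+\tfrac14\|x-h\|_2.$$
The optimum is $1/2$, attained at $x=h$.

Put $q=\lfloor1/\epsilon\rfloor$, and draw uniform bits $b_1,\dots,b_{s/2}$. For each $i$, include $q$ records equal to $2i-b_i$. Fix the remaining records, and let $h_0$ be their contribution to $h$.

Guess $b_i$ by comparing coordinates $2i-1$ and $2i$ of $x-h_0$. If the guess is wrong, these two coordinates contribute at least $q^2/(2n^2)$ to $\|x-h\|_2^2$.

By group privacy, the output is $(1,0.03)$-differentially private in each bit. So each guess is wrong with probability at least $0.97/(1+e)>1/4$. With probability at least $1/7$, at least an eighth of the guesses are therefore wrong. In that event the excess loss is at least
$$\frac14\sqrt{\frac{sq^2}{32n^2}}\ \ge\ \frac{\sqrt s}{46\,\epsilon n}.$$
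Some fixed choice of the bits attains this probability, and $s\ge\min\{r,\epsilon n\}/2$. ∎

These loss vectors lie in a public subspace of dimension at most $r+1$. So the bound also applies in the setting of Theorem 5.5.

## 7 Conclusion

Up to logarithms, the worst-case error of private fair optimization with a rank-$r$ loss matrix is $\min\{\sqrt r/(\epsilon n),\,1/\sqrt{\epsilon n}\}$. This is the error of releasing $r$ counting queries over a universe of size $r$. It is achievable even when the low-rank structure is unknown and private.

Three questions remain.

1. Algorithm 1 uses exact means of log-concave measures and exact convex minimization. We expect standard samplers to give a polynomial-time implementation, but we have not carried out that analysis.
2. Our black-box reduction needs a public subspace. Can one adapt to unknown rank using only a private linear optimizer?
3. What are the correct logarithmic factors?
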